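\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HS}{_{\mathrm{HS}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cD}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\eps}{\epsilon}
\newcommand{\bW}{\mathbf W}

\title{A Short Proof of the Central Limit Theorem for Distance Profile
Embeddings, and Its Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Li and Xue (2026) test conditional independence of random objects by
mapping each object to its distance function. Their theory rests on an
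embedding theorem and on a central limit theorem for a regularized conditional
cross-covariance operator. We give short, self-contained arguments for both.
The limit theorem is the substantial result, and existing proofs of theorems of
this kind first establish sharp convergence rates for regression operators.
Ours needs no such rates. A variance identity, Jensen's inequality and the
resolvent identity show that the estimator equals a sample mean, plus a
deterministic bias, plus a negligible remainder. This expansion uses no source
or eigenvalue condition. It also shows that the limit theorem, as printed, is
false on part of its parameter range, even for Gaussian kernels. We prove it for
every pair of parameters for which it is true and give a counterexample for
every other pair. On the whole printed range, the conclusion holds after
subtracting the bias, or after changing the ridge parameter to $n^{-1/2}$.
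\end{abstract}

\section{Introduction}

Kernel tests of independence and conditional independence are most easily
built on Hilbert spaces, whereas data such as trees, covariance matrices and
distributions often come with only a metric. The distance profile embedding
(DPE) of \citet{TLX}, hereafter TLX, bridges this gap by sending a point $x$ to
the function $d(\cdot,x)$ in an $L_2$ space. Their Theorem~1 and Corollaries~2--3
show that this map preserves independence and conditional independence. Their
Theorem~12 asserts that a ridge estimator of the conditional cross-covariance
operator of the embedded objects is asymptotically normal. That theorem is the
main technical result: the null distribution, consistency and local power of
the conditional test are all derived from it.

The embedding has a long history, going back to Fr\'echet and Kuratowski. Its
$L_p$ version was studied on compact spaces by \citet{MW}, and \citet{Tanguy}
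used an $\ell^2$ version to construct universal kernels. The conditional
operator comes from \citet{F04,F07}, and the test statistic from \citet{KCI}.

The work closest to ours on the limit theorem is that of \citet{TL} and
\citet{CTL}. Both proceed by estimating regression operators. The latter paper
splits the regression operator of the product kernel into components, obtains a
four-term operator-norm rate, and optimizes it to beat $n^{-1/4}$. It then needs
further results for one component that need not converge in operator norm.
Table~\ref{tab} compares the statements. Our comparison of proofs refers to the
arguments as laid out in the main texts of these two papers; we have not seen
the supplement of TLX. The length of this route suggests a first question.

\begin{center}
\emph{(Q1) Can asymptotic normality be proved without estimating any regression
operator?}
\end{center}

\begin{table}[ht]
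\centering\small
\caption{Limit theorems for the conditional operator with ridge parameter
$\eps_n\asymp n^{-r}$. Here $\beta$ is the source exponent, $\eta>1$ is the
eigenvalue exponent, and $b=\min(\beta,1)$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Result & Exponent $r$ & Condition\\
\midrule
TLX, Theorem 12 (as printed) & $\eta b/(2\eta b+\eta+1)$ & $2\eta b>\eta+1$\\
\citet{CTL}, Lemma 2 & $\eta/(2\eta b+\eta+1)$ & $2\eta b>\eta+1$ and $\eta>2$\\
Theorem~\ref{thm:main} (bias subtracted) & any $r\in(0,1/2]$ & none on $\beta,\eta$\\
Theorem~\ref{thm:clt} & any $r\in(1/4,1/2]$ & $2+2\beta-1/\eta>1/r$ (sharp)\\
\bottomrule
\end{tabular}
\end{table}

The first two rows of the table disagree on both the tuning and the range of
$\eta$. Moreover, regression bias is known to distort kernel tests of
conditional independence \citep{Pogodin,He}. This raises a second question.

\begin{center}
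\emph{(Q2) For which parameters does the limit theorem hold?}
\end{center}

We answer both questions. The contributions are as follows.

\begin{itemize}
\item \textbf{A proof without regression rates.} The estimator depends on the
conditioning sample through one $n\times n$ residual matrix. Expanding around
this matrix leaves four error terms, each bounded in a few lines
(Theorem~\ref{thm:main}). No concentration inequality or decomposition of the
product kernel is needed, and the only limit theorem used is the classical one
for i.i.d.\ sums in a Hilbert space.

\item \textbf{The exact range of validity.} The smoothness assumptions enter
through a single numerical series (Theorem~\ref{thm:clt}), and the resulting
condition cannot be weakened (Theorem~\ref{thm:sharp}). Within its printed
range, Theorem~12 of TLX is true precisely when $b(2\beta\eta-1)>\eta+1$. We
therefore do not prove the printed statement on the rest of that range: we
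disprove it there and repair it.

\item \textbf{An elementary treatment of the embedding.} The triangle
inequality shows that the DPE is a homeomorphism onto its image. Preservation of
independence and conditional independence then needs neither completeness nor
the Lusin--Souslin theorem on injective Borel maps. We claim little novelty for
this part.
\end{itemize}

Several ingredients are borrowed. The residual-matrix form of the statistic is
due to \citet{KCI}. Conditioning on the covariates to control in-sample ridge
residuals, and comparing sample with population eigenvalues, follows
\citet{SP} and \citet{LSP}. The latter work treats Hilbert--Schmidt regression
operators, a property that the product kernel need not provide. The effective
dimension is standard in ridge regression \citep{CDV}. The step we add is to
keep the product of the two regression biases as one operator and compare it
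directly with its population version.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:dpe} treats the
embedding, and Section~\ref{sec:clt} presents the limit theory.
Section~\ref{sec:end} concludes. Complete proofs follow in the Supplementary
Material.

\section{Preliminaries}\label{sec:prelim}

\textbf{Random objects.} For $i=1,\dots,m$, let $(\Omega_i,d_i)$ be a metric
space carrying a $\sigma$-field and a reference measure $\nu_i$. We assume
throughout that $d_i(\cdot,x)\in L_2(\nu_i)$ for all $x$, which is Assumption~2
of TLX. The DPE is $\Phi_i(x)=d_i(\cdot,x)$, and the joint DPE $\Phi$ acts
coordinatewise on $\Omega_1\times\dots\times\Omega_m$. The DPE of a random
object $X$ is written $\tilde X$.

\smallskip
\textbf{Operators.} We write $g\otimes f$ for the operator
$h\mapsto\langle f,h\rangle g$, and $\|\cdot\|$ and $\|\cdot\|\HS$ for the
operator and Hilbert--Schmidt norms. We often use
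$\|T_1T_2T_3\|\HS\le\|T_1\|\,\|T_2\|\HS\|T_3\|$. For self-adjoint $\Sigma$ and
$g$ in its range, $\Sigma^\dagger g$ is the solution of $\Sigma h=g$ orthogonal
to $\ker\Sigma$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ stays between
two positive constants. Reproducing kernel Hilbert spaces (RKHSs) are taken to
be separable, with measurable feature maps. This is the usual convention behind
the Bochner integrals, and it is automatic for continuous kernels on separable
spaces.

\smallskip
\textbf{The classical limit theorem.} If $C_1,C_2,\dots$ are i.i.d.\ in a
separable Hilbert space and $\E\|C_1\|^2<\infty$, then
$n^{-1/2}\sum_{i\le n}(C_i-\E C_1)$ converges in distribution to the centered
Gaussian law with the covariance operator of $C_1$ \citep[Section~7.7]{HE}. As
in TLX, convergence in distribution of random operators takes place in the
Hilbert space of Hilbert--Schmidt operators.

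\section{Distance Profile Embedding}\label{sec:dpe}

\subsection{Injectivity, Continuity and Measurability}

The following theorem, applied to any subfamily of the spaces, contains
Theorem~1 of TLX.

\begin{theorem}\label{thm:embed}
\begin{enumerate}
\item[(i)] If every $\nu_i$ has full support, then $\Phi$ is injective and its
inverse is continuous on its image.
\item[(ii)] If every $\nu_i$ is finite, then $\Phi$ is continuous.
\item[(iii)] If every $\nu_i$ is finite and all $\Omega_i$ and $L_2(\nu_i)$
carry their Borel $\sigma$-fields, then $\Phi$ is measurable for the product
$\sigma$-fields.
\end{enumerate}
\end{theorem}

\subsection{Preservation of Independence and Conditional Independence}

The next assumption is Assumption~3 of TLX without completeness.

\begin{assumption}\label{as:space}
The metric spaces are separable, the $\sigma$-fields are Borel, and the
reference measures are finite with full support.
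\end{assumption}

\begin{corollary}\label{cor:indep}
Under Assumption~\ref{as:space}, $\sigma(\tilde X)=\sigma(X)$ for each random
object $X$. Hence $X\indep Y$ is equivalent to $\tilde X\indep\tilde Y$, and
$X\indep Y\mid Z$ is equivalent to $\tilde X\indep\tilde Y\mid\tilde Z$.
\end{corollary}

\section{Asymptotic Theory of the DPE-Based Tests}\label{sec:clt}

\subsection{The Conditional Operator and Its Estimator}

Let $\kappa_X,\kappa_Y,\kappa_Z$ be kernels on the three $L_2$ spaces. Let
$\mathcal H_Y$, $\mathcal H_Z$ and $\mathcal H_{XZ}$ be the RKHSs of $\kappa_Y$,
$\kappa_Z$ and the product kernel $\kappa_X\kappa_Z$. Denote by $U$, $V$ and $W$
the features
\[
\kappa_Y(\cdot,\tilde Y),\qquad
\kappa_X(\cdot,\tilde X)\kappa_Z(\cdot,\tilde Z),\qquad
\kappa_Z(\cdot,\tilde Z),
\]
respectively, each with its mean subtracted. Put $\Sigma_{UV}=\E(U\otimes V)$,
and similarly for other pairs. We abbreviate $\Sigma_{WW}$ to $\Sigma$ and
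denote its eigenvalues by $\lambda_j$. The next assumption consists of the
boundedness required in Theorem~12 of TLX and their Assumption~6.

\begin{assumption}\label{as:reg}
The kernels are bounded. For $f\in\mathcal H_{XZ}$ and $g\in\mathcal H_Y$, each
of $\E[f(\tilde X,\tilde Z)\mid\tilde Z]$ and $\E[g(\tilde Y)\mid\tilde Z]$ is
almost surely of the form $h(\tilde Z)$ with $h\in\mathcal H_Z$.
\end{assumption}

This assumption makes the features follow a linear model. The fact is known
\citep{F04,TL}, and we include its proof for completeness.

\begin{lemma}\label{lem:linear}
Under Assumptions~\ref{as:space}--\ref{as:reg}, the operators
$A=(\Sigma^\dagger\Sigma_{WU})^*$ and $B=(\Sigma^\dagger\Sigma_{WV})^*$ are
well defined and bounded, and
\begin{equation}\label{eq:model}
U=AW+\xi,\qquad V=BW+\zeta,\qquad \E(\xi\mid Z)=0,\qquad \E(\zeta\mid Z)=0,
\end{equation}
where $\xi$ and $\zeta$ are bounded.
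\end{lemma}

By \eqref{eq:model}, $\Sigma_{UW}=A\Sigma$, and the conditional operator, which
TLX denote by $\Sigma_{\tilde Y(\tilde X\tilde Z)\mid\tilde Z}$, is
\[
\Theta=\Sigma_{UV}-\Sigma_{UW}\Sigma^\dagger\Sigma_{WV}
=\E(U\otimes\zeta)=\E(\xi\otimes\zeta).
\]
Their limiting covariance $\Gamma$ is the covariance operator of
$\xi\otimes\zeta$. Given $n$ i.i.d.\ observations, let $\E_n$ be the sample
average, and let hats denote empirically centered covariance operators with
divisor $n$. For $\eps=\eps_n>0$, their estimator is
\[
\hat\Theta=\hat\Sigma_{UV}
-2\hat\Sigma_{UW}(\hat\Sigma+\eps I)^{-1}\hat\Sigma_{WV}
+\hat\Sigma_{UW}(\hat\Sigma+\eps I)^{-1}\hat\Sigma
(\hat\Sigma+\eps I)^{-1}\hat\Sigma_{WV},
\]
and their test statistic is $S_n=n\|\hat\Theta\|\HS^2$. The conclusion of their
Theorem~12 is
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\Theta-\Theta)\cD\mathcal N(0,\Gamma).
\end{equation}

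\subsection{Asymptotic Properties}

Define the effective dimension and the deterministic ridge bias by
\[
N(\eps)=\sum_j\frac{\lambda_j}{\lambda_j+\eps},\qquad
\Delta_\eps=\eps^2\,\Sigma_{UW}(\Sigma+\eps I)^{-2}B^*.
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:space}--\ref{as:reg} hold. Let $c\ge1$ bound
$\|A\|$, $\|B\|$ and, almost surely, $\|W\|$, $\|\xi\|$, $\|\zeta\|$.
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $\eps>0$,
\[
\E\bigl\|\hat\Theta-\E_n(\xi\otimes\zeta)-\Delta_\eps\bigr\|\HS
\le 8c^3\sqrt{\frac{\eps N(\eps)}{n}}+c^2\,\frac{1+2N(\eps)}{n}.
\]
\item[(ii)] If $\eps_n\to0$ and $\liminf\sqrt n\,\eps_n>0$, then
$\sqrt n\,(\hat\Theta-\Theta-\Delta_{\eps_n})\cD\mathcal N(0,\Gamma)$. In this
case \eqref{eq:clt} holds if and only if
$\sqrt n\,\|\Delta_{\eps_n}\|\HS\to0$.
\end{enumerate}
\end{theorem}

When $Z$ is constant and $\kappa_Z\equiv1$, we have $W=0$ and $\Delta_\eps=0$.
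Part (ii) then gives the limit theorem for the marginal test, which is
Theorem~6 of TLX. In general it remains to bound a nonrandom quantity. For this
we use their Assumption~8 and the first half of their Assumption~7.

\begin{assumption}\label{as:smooth}
For some $\beta>0$, $\eta>1$ and some bounded operator $S$, we have
$\Sigma_{UW}=S\Sigma^{1+\beta}$ and $\lambda_j=O(j^{-\eta})$.
\end{assumption}

The second half of their Assumption~7 places the same source condition on
$\Lambda=\Sigma_{VW}-J\Sigma$. Here $J:\mathcal H_Z\to\mathcal H_{XZ}$ is
multiplication by $\mu_X=\E\kappa_X(\cdot,\tilde X)$. We do not need that
condition.

\begin{theorem}\label{thm:clt}
Suppose Assumptions~\ref{as:space}--\ref{as:smooth} hold and
$\eps_n\asymp n^{-r}$ with $1/4<r\le1/2$. Then \eqref{eq:clt} holds whenever
\begin{equation}\label{eq:star}
2+2\beta-1/\eta>1/r.
\end{equation}
\end{theorem}

Under the null hypothesis $\Theta=0$, the continuous mapping theorem turns
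\eqref{eq:clt} into the usual weighted chi-squared limit for $S_n$, with the
eigenvalues of $\Gamma$ as weights.

\subsection{Sharpness and Comparison with the Printed Statement}

\begin{theorem}\label{thm:sharp}
Let $\beta>0$, $\eta>1$ and $1/4<r\le1/2$ violate \eqref{eq:star}, and let
$\eps_n\asymp n^{-r}$. There exist random objects in compact metric spaces, and
bounded continuous radial kernels on their DPE spaces, such that
\begin{enumerate}
\item[(i)] Assumptions~\ref{as:space}--\ref{as:smooth} hold, $\Lambda=0$, and
$X\indep Y\mid Z$;
\item[(ii)] \eqref{eq:clt} fails, and $S_n\to\infty$ in probability if
$2+2\beta-1/\eta<1/r$.
\end{enumerate}
If $\eta>2$, all three kernels can be taken to be Gaussian.
\end{theorem}

These examples satisfy all of Assumptions~2--8 of TLX, since their Assumption~4
follows from boundedness and their Assumption~5 from Lemma~\ref{lem:linear}.
Under those assumptions and with bounded kernels, their Theorem~12 asserts
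\eqref{eq:clt} for $\eps_n\asymp n^{-r_0}$, where
\[
r_0=\frac{\eta b}{2\eta b+\eta+1},\qquad b=\min(\beta,1),
\]
provided $r_0>1/4$ and $\beta>(\eta-1)/(2\eta)$. The first proviso says
$2\eta b>\eta+1$ and implies the second. Also $r_0<1/2$. Our results therefore
have the following consequences.

\begin{itemize}
\item \emph{The printed tuning.} For $r=r_0$, condition \eqref{eq:star} reads
$b(2\beta\eta-1)>\eta+1$. Theorem~\ref{thm:clt} proves the printed statement for
these pairs $(\beta,\eta)$, and Theorem~\ref{thm:sharp} refutes it for all other
pairs in the printed range. The valid pairs include all those with
$\beta\ge3/2$, and all those with $\beta\ge1$ and $\eta>2$.

\item \emph{A concrete failure.} Take $\beta=3/4$ and $\eta=3$, so that
$r_0=9/34>1/4$. Then $2+2\beta-1/\eta=19/6<34/9$. Thus $S_n$ can diverge under
the null hypothesis, with Gaussian kernels and every printed hypothesis in
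force.

\item \emph{Two repairs on the whole printed range.} With the printed tuning,
Theorem~\ref{thm:main}(ii) gives the asserted limit once $\Delta_{\eps_n}$ is
subtracted. With $\eps_n\asymp n^{-1/2}$, condition \eqref{eq:star} becomes
$2\beta\eta>1$, so \eqref{eq:clt} itself holds for every printed pair.

\item \emph{The tuning of \citet{CTL}.} Let $r=\eta/(2\eta b+\eta+1)$ and
$2\eta b>\eta+1$. Then $1/4<r<1/2$, and \eqref{eq:star} reads
$1+2(\beta-b)>2/\eta$. We recover the limit under their restriction $\eta>2$,
and see that the restriction cannot be removed in the present setting when
$\beta\le1$. So reading $r_0$ as a misprint for this exponent does not rescue
the whole printed range.
\end{itemize}

\section{Conclusion}\label{sec:end}

The Gaussian fluctuations of the DPE conditional operator follow from the
linear model \eqref{eq:model} and second-moment calculations. Smoothness and
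eigenvalue decay serve only to control one deterministic operator. Separating
these two matters shortens the proof and identifies exactly when the operator
may be centered at its population value.

\section*{Supplementary Material}

\subsection*{S1\quad Proofs of Theorem~\ref{thm:embed} and
Corollary~\ref{cor:indep}}

Every assertion of the theorem can be checked one coordinate at a time, so let
$m=1$. Suppose $d(x,x')\ge3\delta>0$. For $d(u,x)<\delta$, the triangle
inequality gives $d(u,x')-d(u,x)\ge\delta$. Hence
\[
\|\Phi(x)-\Phi(x')\|^2\ge\delta^2\,\nu\{u:d(u,x)<\delta\}.
\]
Under full support the right side is positive, and it does not depend on $x'$.
This proves injectivity and continuity of the inverse at $\Phi(x)$. Next,
$|d(u,x)-d(u,x')|\le d(x,x')$ gives
$\|\Phi(x)-\Phi(x')\|\le\nu(\Omega)^{1/2}d(x,x')$. This proves (ii), and hence
(iii).

Under Assumption~\ref{as:space}, the open subsets of $\Omega$ are therefore
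exactly the sets $\Phi^{-1}(O)$ with $O$ open in $L_2(\nu)$. So $X$ and
$\tilde X$ generate the same $\sigma$-field. Independence and conditional
independence depend only on the generated $\sigma$-fields. \qed

\subsection*{S2\quad Proof of Lemma~\ref{lem:linear}}

Fix $g\in\mathcal H_Y$. Subtracting means in Assumption~\ref{as:reg} gives
$\E(\langle g,U\rangle\mid Z)=\langle h,W\rangle$ for some $h\in\mathcal H_Z$.
Since $\E\langle h_0,W\rangle^2=0$ for $h_0\in\ker\Sigma$, we may take
$h\perp\ker\Sigma$. Multiplying by $W$ and taking expectations gives
$\Sigma_{WU}g=\Sigma h$. Thus $\Sigma^\dagger\Sigma_{WU}$ is defined everywhere
and sends $g$ to $h$. Its graph
$\{(g,h):h\perp\ker\Sigma,\ \Sigma h=\Sigma_{WU}g\}$ is closed, so it is
bounded. Now $\E(\langle g,U\rangle\mid Z)=\langle g,AW\rangle$, and letting $g$
run through a countable basis gives $\E(U\mid Z)=AW$. The same argument applies
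to $V$. The residuals are bounded because the features are. \qed

\subsection*{S3\quad Proof of Theorem~\ref{thm:main}}

Write $N=N(\eps)$, $M=\eps(\Sigma+\eps I)^{-1}$ and
$\hat M=\eps(\hat\Sigma+\eps I)^{-1}$. Both operators lie between $0$ and $I$,
and $\Delta_\eps=A\Sigma M^2B^*$.

\medskip\noindent\textbf{Step 1: the expansion.}
Let $\bW:\R^n\to\mathcal H_Z$ be the map $a\mapsto n^{-1/2}\sum_ia_iW_i$, and
define $\mathbf U,\mathbf V,\bm\xi,\bm\zeta$ in the same way. With the centering
matrix $Q=I-n^{-1}1_n1_n^\top$, we have $\hat\Sigma_{UV}=\mathbf UQ\mathbf V^*$,
and likewise for the other pairs. Define the ridge hat matrix and the residual
matrix by
\[
H=Q\bW^*(\hat\Sigma+\eps I)^{-1}\bW Q,\qquad R=Q-H.
\]
They depend only on $Z_1,\dots,Z_n$. We have $H=QHQ$ and
$H=G(G+\eps I)^{-1}$ for $G=Q\bW^*\bW Q$, so $0\le H\le Q$ and $0\le R\le I$.
Direct substitution gives
\[
\hat\Theta=\mathbf U(Q-2H+H^2)\mathbf V^*=\mathbf UR^2\mathbf V^*,\qquad
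\bW R=\hat M\bW Q,\qquad \bW R^2\bW^*=\hat\Sigma\hat M^2.
\]
Insert $\mathbf U=A\bW+\bm\xi$ and $\mathbf V=B\bW+\bm\zeta$, and note that
$\bm\xi\bm\zeta^*=\E_n(\xi\otimes\zeta)$. This yields
\begin{equation}\label{eq:four}
\begin{split}
\hat\Theta-\E_n(\xi\otimes\zeta)-\Delta_\eps
={}&A(\hat\Sigma\hat M^2-\Sigma M^2)B^*\\
&+A\bW R^2\bm\zeta^*+\bm\xi R^2\bW^*B^*-\bm\xi(I-R^2)\bm\zeta^*.
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 2: the three terms containing noise.}
Let $(v_j)$ be an orthonormal eigenbasis of $\Sigma$. The function
$\psi(t)=t/(t+\eps)$ is concave and increasing, and
$\E\hat\Sigma=(1-1/n)\Sigma$. Apply Jensen's inequality first to the spectral
decomposition of $\hat\Sigma$ and then to the expectation:
\[
\E\tr H=\sum_j\E\langle v_j,\psi(\hat\Sigma)v_j\rangle
\le\sum_j\psi\bigl(\E\langle v_j,\hat\Sigma v_j\rangle\bigr)\le N.
\]
We also have
$\|\bW R\|\HS^2=\tr(\hat\Sigma\hat M^2)\le\tr(\hat\Sigma\hat M)=\eps\tr H$ and
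$\tr(I-R^2)=1+2\tr H-\tr H^2$. Therefore
\begin{equation}\label{eq:trace}
\E\|\bW R\|\HS^2\le\eps N,\qquad \E\tr(I-R^2)\le1+2N.
\end{equation}

Let $T$ be an operator into $\R^n$ that depends only on $Z_1,\dots,Z_n$. Then
$\bm\xi T=n^{-1/2}\sum_i\xi_i\otimes T^*e_i$, where $(e_i)$ is the standard
basis. Given $Z_1,\dots,Z_n$, the summands are independent and centered. Hence
\begin{equation}\label{eq:noise}
\E\|\bm\xi T\|\HS^2=\frac1n\sum_i\E\bigl(\|\xi_i\|^2\|T^*e_i\|^2\bigr)
\le\frac{c^2}{n}\,\E\|T\|\HS^2,
\end{equation}
and the same holds for $\bm\zeta$.

Take $T=R^2\bW^*$, for which $\|T\|\HS\le\|\bW R\|\HS$. By \eqref{eq:trace} and
\eqref{eq:noise}, the second and third terms of \eqref{eq:four} each have
expected Hilbert--Schmidt norm at most $c^2\sqrt{\eps N/n}$. Next take
$T=(I-R^2)^{1/2}$. The fourth term is $-(\bm\xi T)(\bm\zeta T)^*$, so by the
Cauchy--Schwarz inequality its expected norm is at most $c^2(1+2N)/n$.

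\medskip\noindent\textbf{Step 3: the first term.}
We have $\Sigma M^2=\eps(M-M^2)$, and likewise with hats. Also
$\hat M^2-M^2=\hat M(\hat M-M)+(\hat M-M)M$, and the resolvent identity reads
$\eps(\hat M-M)=\hat M(\Sigma-\hat\Sigma)M$. Together these give
\[
\|\hat\Sigma\hat M^2-\Sigma M^2\|\HS\le3\eps\|\hat M-M\|\HS
\le3\|(\hat\Sigma-\Sigma)M\|\HS.
\]
The operator $M$ is nonrandom, and
\[
(\hat\Sigma-\Sigma)M=(\E_n-\E)(W\otimes MW)-(\E_nW)\otimes\E_n(MW).
\]
Here $\|W\|\le c$, $\E(MW)=0$ and $\E\|MW\|^2=\tr(\Sigma M^2)\le\eps N$. So each
of the two terms on the right has mean squared norm at most $c^2\eps N/n$. The
first term of \eqref{eq:four} thus has expected norm at most
$6c^3\sqrt{\eps N/n}$. Adding the four bounds proves (i).

\medskip\noindent\textbf{Step 4: the limit.}
Since $\sum_j\lambda_j=\E\|W\|^2<\infty$, dominated convergence gives
$\eps N(\eps)=\sum_j\lambda_j\eps/(\lambda_j+\eps)\to0$ as $\eps\to0$. Under the
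conditions of (ii) it follows that $N(\eps_n)=o(1/\eps_n)=o(\sqrt n)$, so the
bound in (i) is $o(n^{-1/2})$. The classical limit theorem for
$\xi_i\otimes\zeta_i$ and Slutsky's lemma give
$D_n:=\sqrt n(\hat\Theta-\Theta-\Delta_{\eps_n})\cD D\sim\mathcal N(0,\Gamma)$.

Put $\delta_n=\sqrt n\,\Delta_{\eps_n}$. If $\delta_n\to0$, then \eqref{eq:clt}
follows. Conversely, suppose $D_n+\delta_n\cD D$. By tightness, some compact set
$K$ contains each of $D_n$ and $D_n+\delta_n$ with probability above $1/2$, for
all $n$. So every $\delta_n$ lies in the compact set $K-K$. Any limit point
$\delta$ makes $D+\delta$ and $D$ equal in law, and taking means gives
$\delta=0$. Hence $\delta_n\to0$. \qed

\subsection*{S4\quad Proof of Theorem~\ref{thm:clt}}

Put $s_{nj}=\eps_n/(\lambda_j+\eps_n)\le1$ and sum over $\lambda_j>0$. Since
$s_{nj}^{1/r}\le(\eps_n/\lambda_j)^{1/r}$ and $n\eps_n^{1/r}$ is bounded, there
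is a constant $C$ with
\[
n\|\Delta_{\eps_n}\|\HS^2
\le n\|S\|^2\|B\|^2\sum_j\lambda_j^{2+2\beta}s_{nj}^4
\le C\sum_j\lambda_j^{2+2\beta-1/r}\,s_{nj}^{4-1/r}.
\]
By \eqref{eq:star}, $\sum_j\lambda_j^{2+2\beta-1/r}<\infty$. Since $r>1/4$, each
factor $s_{nj}^{4-1/r}$ is at most $1$ and tends to $0$. The right side tends to
$0$ by dominated convergence, and Theorem~\ref{thm:main}(ii) applies. \qed

\subsection*{S5\quad Proof of Theorem~\ref{thm:sharp}}

This construction is not used in any of the preceding proofs.

\medskip\noindent\textbf{The space and the kernel.}
Choose $\alpha\in(0,2]$ with $\alpha<2(\eta-1)$, taking $\alpha=2$ when
$\eta>2$. Set $a=2^{1/2-(\eta-1)/\alpha}<1$ and
$q=(a^2/2)^{\alpha/2}=2^{1-\eta}$. On $\Omega=\{-1,1\}^{\mathbb N}$, let
$k(z,z')\in\{0,1,\dots,\infty\}$ be the length of the longest common initial
segment. Then $d=a^{k}$ is a metric that makes $\Omega$ compact. Let $\nu$ be
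the law of independent fair signs, which has full support.

Suppose $k(z,z')=k<\infty$. The distances from $u$ to $z$ and $z'$ differ only
if $u$ shares exactly $k+l$ initial signs with one of them, for some $l\ge1$.
This event has probability $2^{-k-l}$, and on it the two distances are $a^{k+l}$
and $a^k$. Therefore
\[
\|\Phi(z)-\Phi(z')\|^2=c_a(a^2/2)^k,\qquad c_a=\sum_{l\ge1}2^{-l}(1-a^l)^2.
\]
Let $\kappa_Y=\kappa_Z=\kappa$, where
$\kappa(h,h')=\exp\{-(\|h-h'\|^2/c_a)^{\alpha/2}\}$. This is a kernel because
$\exp(-\gamma\|h-h'\|^\alpha)$ is positive definite on a Hilbert space for
$\gamma>0$ and $0<\alpha\le2$ \citep{Sch}. It satisfies
$\kappa(\Phi(z),\Phi(z'))=\exp(-q^{k(z,z')})$.

\medskip\noindent\textbf{Diagonalization.}
Put $t_0=e^{-1}$ and $t_l=\exp(-q^l)-\exp(-q^{l-1})\asymp q^l$ for $l\ge1$, so
that $\exp(-q^k)=\sum_{l\le k}t_l$. For finite $F\subset\mathbb N$, let
$\chi_F(z)=\prod_{j\in F}z_j$, and set $\max\emptyset=0$. Since
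\[
1\{k(z,z')\ge l\}=\prod_{j\le l}\frac{1+z_jz_j'}{2}
=2^{-l}\sum_{\max F\le l}\chi_F(z)\chi_F(z'),
\]
we obtain
\[
\kappa(\Phi(z),\Phi(z'))=\sum_Fw_{\max F}\,\chi_F(z)\chi_F(z'),\qquad
w_m=\sum_{l\ge m}2^{-l}t_l\asymp2^{-\eta m}.
\]
The $w_m$ decrease and are at most $1$. The $\chi_F$ are orthonormal in
$L_2(\nu)$. We may therefore identify the closed span of the features with
$\ell^2$, by sending $\kappa(\cdot,\Phi(z))$ to $(w_{\max F}^{1/2}\chi_F(z))_F$.
The covariance operator $\Sigma$ vanishes on the orthogonal complement of this
span.

\medskip\noindent\textbf{The distribution.}
Draw $Z\sim\nu$. Independently draw an integer $L\ge0$ with
$\Pr(L\ge m)=w_m^\beta$ for $m\ge1$. Let $Y$ copy the first $L$ signs of $Z$ and
continue with fresh fair signs. Then $Y\sim\nu$, and
$\E[\chi_F(Y)\mid Z]=w_{\max F}^\beta\chi_F(Z)$ for $F\ne\emptyset$. Let $X$ be
uniform on a two-point metric space and independent of $(Y,Z)$. Give that space
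the uniform reference measure and a Gaussian kernel, so that $\mu_X\ne0$.
Clearly $X\indep Y\mid Z$, and so $\Theta=\E(\xi\otimes\zeta)=0$.

The operator $\Sigma$ is diagonal. Its nonzero eigenvalues are the $w_m$,
$m\ge1$, with multiplicities $2^{m-1}$. Thus $\lambda_j\asymp j^{-\eta}$.
Moreover,
\[
\E(U\mid Z)=\Sigma^\beta W,\qquad \E(V\mid Z)=JW.
\]
So each conditional expectation in Assumption~\ref{as:reg} equals a member of
$\mathcal H_Z$ evaluated at $\tilde Z$, plus a constant. The coordinate
$F=\emptyset$ represents the constants, so that assumption holds. The same
display gives $\Sigma_{UW}=\Sigma^{1+\beta}$ and $\Sigma_{VW}=J\Sigma$. This
proves (i).

\medskip\noindent\textbf{The bias.}
Now $\Delta_\eps=\eps^2\Sigma^{1+\beta}(\Sigma+\eps I)^{-2}J^*$ and
$J^*J=\|\mu_X\|^2I$. For small $\eps$, let $m$ be the least index with
$w_m\le\eps$. Then $w_m\asymp\eps$ and $2^m\asymp\eps^{-1/\eta}$. Keeping only
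this eigenspace,
\[
\|\Delta_\eps\|\HS^2\ge\|\mu_X\|^2\,2^{m-1}\,\frac{w_m^{2+2\beta}}{16}
\asymp\eps^{2+2\beta-1/\eta}.
\]
Hence $n\|\Delta_{\eps_n}\|\HS^2$ is at least a positive multiple of
$n^{1-r(2+2\beta-1/\eta)}$ for large $n$. The exponent is nonnegative because
\eqref{eq:star} fails, so Theorem~\ref{thm:main}(ii) rules out \eqref{eq:clt}.
If the exponent is positive, then
$S_n^{1/2}\ge\sqrt n\,\|\Delta_{\eps_n}\|\HS-O_P(1)\to\infty$ in probability.
\qed

\end{document}
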